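\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\cR}{{\boldsymbol{\mathcal{R}}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\bf\Large A Short Proof of the Viscosity Characterization\\[3pt]
for Optimal Reinsurance in Several Lines}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper concerns an insurer with several Cram\'er--Lundberg lines, each
protected by a dynamically chosen proportional, excess-of-loss (XL) or limited
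excess-of-loss (LXL) contract. By a theorem of Masoumifard and Zokaei, the
optimal survival probability is the only nondecreasing viscosity solution of the
Hamilton--Jacobi--Bellman (HJB) equation that tends to one at infinity. A short,
self-contained proof is given here for arbitrary claim distributions with finite
mean. The equation follows from conditioning on the first claim and from Fatou's
lemma. Uniqueness follows by inspecting the first point at which the difference
of two solutions is largest. No martingales, feedback strategies or doubling of
variables are used. An example shows that the usual exclusion of negative net
premiums is necessary.
\end{abstract}

\noindent{\bf Keywords:} Cram\'er--Lundberg process; Dynamic reinsurance;
Survival probability; Viscosity solution; Maximum principle.

\section{Introduction}
Reinsurance makes an insurer's claims smaller at the price of a slower growth of
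its surplus, and the best compromise depends on the capital at hand.
\citet{S01} and \citet{HV03} found the compromise that minimizes the ruin
probability for proportional and XL contracts, respectively. They constructed a
solution of the HJB equation by iteration and identified it by a martingale
argument; \citet{KS26} have recently carried out this programme for dynamic
prevention with absolutely continuous claims. For general claim distributions
the value function need not be differentiable, and \citet{AM14} characterized it
as a viscosity solution. \citet{MZ20} extended their theorem and its proof to
several lines. That proof rests on two martingale lemmas, a semicontinuity
estimate obtained contract by contract, smooth approximations of sub- and
supersolutions, and the construction of nearly optimal stationary strategies.

Analytic comparison arguments are known in neighbouring models. \citet{LLY20}
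used penalization for a risk process perturbed by a diffusion, and \citet{TB20}
combined a strict supersolution with doubling of variables in the Sparre Andersen
model. Closest to our argument are two elementary comparison lemmas.
\citet[Lemma 2.1]{CY20} evaluated the uncontrolled equation at a maximum point of
the difference of two piecewise smooth functions that are ordered at both
boundaries. \citet[Lemma 3.1]{GX26} compared Lipschitz functions that satisfy a
discounted equation almost everywhere.

In this paper we give a simpler proof of the characterization theorem of
\citet[Theorem 3.2]{MZ20}, including their Theorem 3.1, Proposition 3.1 and
Corollary 3.1. The equation has neither a discount rate nor a boundary condition
at zero. What replaces them is the following observation: when reinsurance is
dearer than insurance, every affordable contract leaves the insurer a claim of a
fixed size with a fixed probability. From just beyond the \emph{first} positive
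maximum of the difference of two solutions, such a claim leads to a place where
the difference is distinctly smaller. The equation then forces the difference to
go on increasing, which is absurd. No result from the works above is assumed.

Section 2 describes the model, and Section 3 contains the theorems and their
proofs. Section 4 has two examples on the choice of admissible contracts, and
Section 5 compares the argument with the earlier one. The lemmas are proved in
the Appendix.

\section{Model formulation}
The insurer has $n$ independent lines. Claims of line $k$ arrive at Poisson rate
$\beta_k>0$, and their sizes have a distribution $F_k$ on $[0,\infty)$ with
finite positive mean. Taken together, the claims arrive at the times
$T_1<T_2<\cdots$ of a Poisson process of rate $\beta=\sum_k\beta_k$. They carry
independent marks $(K_i,U_i)$, the line and the size, distributed as a pair
$(K,U)$ with $P(K=k,\,U\le\alpha)=\beta_kF_k(\alpha)/\beta$. With $\mu=EU$ and a
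loading $\eta>0$, the total premium rate is $p=(1+\eta)\beta\mu$.

Of a claim $\alpha$ in line $k$ the insurer retains $R_k(\alpha)$. Each line is
assigned one of the following families:
\begin{itemize}
\item[(1)] proportional: $R_k(\alpha)=b\alpha$, with $b\in[0,1]$;
\item[(2)] XL: $R_k(\alpha)=\min(\alpha,M)$, with $M\in[0,\infty]$;
\item[(3)] LXL: $R_k(\alpha)=\min(\alpha,M)+(\alpha-M-L)^+$, with
$M,L\in[0,\infty]$.
\end{itemize}
We identify a contract $\bR=(R_1,\dots,R_n)$ with its parameters, which range
over a compact metrizable space $\Theta$. The retained claim $Z_\bR=R_K(U)$
satisfies $0\le Z_\bR\le U$, and it is continuous in $\bR$ for each value of
$(K,U)$. The reinsurer uses a loading $\eta_1\ge\eta$, so the net premium rate is
\begin{equation}\label{premium}
p_\bR=p-(1+\eta_1)\beta E(U-Z_\bR)=(1+\eta_1)\beta\,(EZ_\bR-\kappa),
\qquad \kappa=\frac{\eta_1-\eta}{1+\eta_1}\,\mu .
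\end{equation}
It is at most $p$, and it is continuous in $\bR$ by dominated convergence. The
admissible contracts form the compact set
\[
\cR=\{\bR\in\Theta:\ p_\bR\ge0\}.
\]
This restriction is tacit in the model of \citet{MZ20} and appears explicitly in
their Lemma 3.8. Without it the theorem is false (Example \ref{negative}). The
alternative convention $p_\bR>0$ is covered in Section \ref{strict}.

A strategy $\pi=(\bR_t)_{t\ge0}$ is a predictable $\cR$-valued process; that is,
$\bR_t=(R_{1,t},\dots,R_{n,t})$ is a jointly measurable function of $t$ and of
the claims strictly before $t$. The surplus, the survival probability and the
optimal survival function are
\begin{gather*}
X_t=x+\int_0^tp_{\bR_s}\,ds-\sum_{T_i\le t}R_{K_i,T_i}(U_i),\\
\delta^\pi(x)=P(X_t\ge0\text{ for all }t\ge0),\qquad
\delta(x)=\sup_\pi\delta^\pi(x).
\end{gather*}
\emph{Every function on $[0,\infty)$ is extended by zero to $(-\infty,0)$.} With
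this convention the HJB equation reads
\begin{equation}\label{hjb}
Hu(x):=\sup_{\bR\in\cR}\cL_\bR u(x)=0,\qquad x>0,
\end{equation}
where
\[
\cL_\bR u(x)=p_\bR u'(x)-\beta u(x)+\beta Eu(x-Z_\bR).
\]

\section{Main results}
We use the same notion of solution as \citet{AM14} and
\citet{MZ20}.\footnote{Definition 3.1 of \citet{MZ20} prints ``maximum'' for
supersolutions too, where ``minimum'' is meant. We define test functions also at
$0$, because $Z_\bR$ may have an atom at $x$.}

\begin{defn}
Let $u:[0,\infty)\to\mathbb{R}$ be locally Lipschitz. It is a \emph{viscosity
subsolution} of \eqref{hjb} if $H\varphi(x)\ge0$ whenever $x>0$,
$\varphi\in C^1[0,\infty)$, $\varphi(x)=u(x)$ and $\varphi\ge u$. It is a
\emph{viscosity supersolution} if $H\varphi(x)\le0$ whenever $x>0$,
$\varphi\in C^1[0,\infty)$, $\varphi(x)=u(x)$ and $\varphi\le u$. It is a
\emph{viscosity solution} if it is both.
\end{defn}

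\subsection{Viscosity solution}
All that we need to know about strategies is contained in two standard lemmas.

\begin{lemma}\label{basic}
On $[0,\infty)$ the function $\delta$ is positive, nondecreasing and Lipschitz
with constant $\beta/p$, and $\lim_{x\to\infty}\delta(x)=1$.
\end{lemma}

\begin{lemma}\label{first}
Let $x\ge0$ and $h>0$. For a Borel map $r:[0,h]\to\cR$ write
$x_s=x+\int_0^sp_{r(t)}\,dt$. Then
\begin{equation}\label{dpp}
\delta(x)=\sup_r\Big\{e^{-\beta h}\delta(x_h)
+\int_0^h\beta e^{-\beta s}E\delta(x_s-Z_{r(s)})\,ds\Big\}.
\end{equation}
\end{lemma}

\begin{theorem}\label{exist}
The function $\delta$ solves \eqref{hjb} in the viscosity sense.
\end{theorem}

\begin{proof}
By Lemma \ref{basic}, the extended function $\delta$ is bounded, right-continuous
and upper semicontinuous on $\mathbb{R}$. Let $x>0$ and
$\varphi\in C^1[0,\infty)$ with $\varphi(x)=\delta(x)$, and put
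\[
\Lambda(y,\bR)=p_\bR\varphi'(y)-\beta\varphi(y)+\beta E\delta(y-Z_\bR).
\]
Integrating the derivative of $e^{-\beta s}\varphi(x_s)$ over $[0,h]$ turns
\eqref{dpp} into
\begin{equation}\label{dpp2}
0=\sup_r\Big\{e^{-\beta h}(\delta-\varphi)(x_h)
+\int_0^he^{-\beta s}\Lambda(x_s,r(s))\,ds\Big\}.
\end{equation}

Suppose that $\varphi\le\delta$. For a constant map $r\equiv\bR$ the integral in
\eqref{dpp2} is then at most $0$. Divide by $h$ and let $h\downarrow0$. Since
$\Lambda(\cdot,\bR)$ is right-continuous, we get
$\cL_\bR\varphi(x)\le\Lambda(x,\bR)\le0$ for every $\bR\in\cR$.

Suppose that $\varphi\ge\delta$. By \eqref{dpp2}, the supremum of $\Lambda$ over
$[x,x+ph]\times\cR$ is then nonnegative for every $h>0$. Hence there are
$y_j\to x$ and $\bR^j\in\cR$ with $\Lambda(y_j,\bR^j)\ge-1/j$, and by compactness
we may assume that $\bR^j\to\bR^*\in\cR$. Upper semicontinuity of $\delta$ and
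Fatou's lemma give $\limsup_jE\delta(y_j-Z_{\bR^j})\le E\delta(x-Z_{\bR^*})$.
Therefore
\begin{equation}\label{star}
\cL_{\bR^*}\varphi(x)\ge\Lambda(x,\bR^*)\ge0,
\end{equation}
and so $H\varphi(x)\ge0$.
\end{proof}

\subsection{Characterization}\label{char}
Three elementary lemmas prepare the uniqueness proof. The first is the familiar
fact that viscosity inequalities hold wherever the derivative exists. The second
is the observation announced in the introduction. The third serves only for the
degenerate case of equal loadings.

\begin{lemma}\label{point}
Let $u$ be differentiable at $x>0$. If $u$ is a viscosity subsolution, then
$Hu(x)\ge0$. If $u$ is a viscosity supersolution, then $Hu(x)\le0$.
\end{lemma}

\begin{lemma}\label{jump}
Let $\eta_1>\eta$. There is $a>0$ such that $P(Z>2a)\ge a$ for every random
variable $Z$ with $0\le Z\le U$ and $EZ\ge\kappa$. By \eqref{premium}, this
applies to $Z_\bR$ for every $\bR\in\cR$.
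\end{lemma}

\begin{lemma}\label{cheap}
Let $\eta_1=\eta$. There are $c>0$ and contracts $\bR^\eps$, $0<\eps<1$, with
$p_{\bR^\eps}>0$, such that
$\lim_{\eps\downarrow0}\eps^{-1}\cL_{\bR^\eps}u(x)=cu'(x)$ whenever $u$ is
continuous on $[0,\infty)$ and differentiable at $x>0$.
\end{lemma}

The heart of the proof is the following maximum principle.

\begin{prop}\label{max}
Let $\eta_1>\eta$, let $u$ be a viscosity subsolution and $v$ a viscosity
supersolution, and put $w=u-v$. If $w(x)>0$ and $A>x$, then $w(A)>w(x)$.
\end{prop}

\begin{proof}
Suppose that $w(A)\le w(x)$. Then $m=\max_{[0,A]}w$ is positive, and the smallest
point $y_0$ at which it is attained is less than $A$. Take $a$ from Lemma
\ref{jump}. Since $w$ is continuous and less than $m$ on $[0,y_0)$, and vanishes
on $(-\infty,0)$,
\[
\gamma=m-\sup_{y\le y_0-a}w(y)>0 .
\]
Choose $y_1$ with $y_0<y_1<\min(y_0+a,A)$ such that $w\ge m-a\gamma/2$ on
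$[y_0,y_1]$. Let $y\in(y_0,y_1)$ and $\bR\in\cR$. We always have
$w(y-Z_\bR)\le m$, and we have $w(y-Z_\bR)\le m-\gamma$ when $Z_\bR>2a$. Hence
\[
Ew(y-Z_\bR)\le m-a\gamma\le w(y)-a\gamma/2 .
\]
The locally Lipschitz functions $u$ and $v$ are differentiable at almost every
such $y$. There, Lemma \ref{point} and $0\le p_\bR\le p$ give
\[
0\le Hu(y)-Hv(y)\le Hw(y)\le p\max(w'(y),0)-\beta a\gamma/2 .
\]
Thus $w'>0$ almost everywhere on $(y_0,y_1)$. As $w$ is absolutely continuous on
$[y_0,y_1]$, it follows that $w(y_1)>w(y_0)=m$, a contradiction.
\end{proof}

The characterization follows at once.

\begin{theorem}\label{main}
Let $\eta_1\ge\eta>0$. If $u$ is a nondecreasing viscosity subsolution and $v$ is
a viscosity supersolution of \eqref{hjb}, both tending to one at infinity, then
$u\le\delta\le v$. In particular, \eqref{hjb} has exactly one nondecreasing
viscosity solution with limit one at infinity, namely $\delta$.
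\end{theorem}

\begin{proof}
By Lemma \ref{basic} and Theorem \ref{exist}, $\delta$ qualifies both as $u$ and
as $v$, so it suffices to prove that $u\le v$. If $\eta_1>\eta$, Proposition
\ref{max} shows that a positive value of $u-v$ would prevent $u-v$ from tending
to zero. If $\eta_1=\eta$, Lemmas \ref{point} and \ref{cheap} give $v'\le0$
almost everywhere, whence $v\ge1\ge u$ on $[0,\infty)$.
\end{proof}

The proof also shows that monotonicity is superfluous when $\eta_1>\eta$, and
that $\delta\equiv1$ on $[0,\infty)$ when $\eta_1=\eta$.

\begin{cor}[Verification]
For each $x\ge0$ let $\pi_x$ be a strategy. If $v(x)=\delta^{\pi_x}(x)$ is a
viscosity supersolution of \eqref{hjb} with limit one at infinity, then $\pi_x$
is optimal for the initial surplus $x$.
\end{cor}

\begin{proof}
We have $v\le\delta$ by definition, and $\delta\le v$ by Theorem \ref{main}.
\end{proof}

\subsection{Strictly positive premiums}\label{strict}
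\begin{prop}
Theorems \ref{exist} and \ref{main} remain true when $\cR$ is replaced by
$\cR_+=\{\bR\in\Theta:p_\bR>0\}$, both in the definition of $\delta$ and in
\eqref{hjb}.
\end{prop}

\begin{proof}
Compactness was used only to obtain the contract $\bR^*\in\cR$ in \eqref{star},
so only the subsolution property of the new $\delta$ is in question. If
$\eta_1=\eta$, it follows from $\cL_{\bR^\eps}\varphi(x)\to0$ (Lemma
\ref{cheap}). Let $\eta_1>\eta$. By \eqref{star}, $\delta$ is a subsolution for
the larger set $\cR$. Proposition \ref{max}, with $u=\delta>0$ and $v=0$, shows
that $\delta$ is strictly increasing on $[0,\infty)$. By Lemma \ref{jump},
$E\delta(x-Z_{\bR^*})<\delta(x)$. Hence $\Lambda(x,\bR^*)\ge0$ forces
$p_{\bR^*}\ne0$, that is, $\bR^*\in\cR_+$.
\end{proof}

\section{Examples}
The first example explains why contracts with a negative net premium have to be
excluded.

\begin{example}\label{negative}
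Let $\eta_1>\eta$ and admit every contract in $\Theta$. A test function touching
the constant $1$ at $x>0$ has $\varphi'(x)=0$, so
$\cL_\bR\varphi(x)=\beta(E\varphi(x-Z_\bR)-1)$. This vanishes for full
reinsurance, and it is nonpositive for all $\bR$ if $\varphi\le1$. The constant
$1$ is therefore a viscosity solution.

However, $\delta(0)<1$. Take $a$ from Lemma \ref{jump} and $h=2a/p$. Let $r(s)$
be the contract that a given strategy prescribes at time $s$ if there has been no
claim, and let $x_s=\int_0^sp_{r(t)}\,dt$. If $x_h<0$, ruin has probability at
least $e^{-\beta h}$. Otherwise \eqref{premium} gives $EZ_{r(S)}\ge\kappa$, where
$S$ is uniform on $[0,h]$ and independent of $(K,U)$, and so
$P(Z_{r(S)}>2a)\ge a$. Since $x_s\le2a$ on $[0,h]$, the surplus is negative after
the first claim with probability at least $a\beta he^{-\beta h}$. Neither bound
depends on the strategy.
\end{example}

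The second shows that smaller menus of contracts require no new argument.

\begin{example}
For $\eta_1>\eta$, the proofs of Theorems \ref{exist} and \ref{main} apply
unchanged to any closed subset of $\cR$ that contains a contract with
$Z_\bR=U$. One may, for instance, require a nonnegative net premium in each line,
or prescribe the widths $L$ of the LXL layers. Prescribed widths are also allowed
when $\eta_1=\eta$. If the claims of some LXL line can exceed its width, then
$R_k(\alpha)\ge(\alpha-L)^+$ bounds $EZ_\bR$ below by a positive constant. This
constant replaces $\kappa$ in Lemma \ref{jump}, and Proposition \ref{max} holds.
Otherwise every LXL contract acts as an XL contract, and Lemma \ref{cheap} holds.
\end{example}

\section{Discussion}
The proof of Theorem \ref{exist} follows the usual dynamic programming pattern,
as in \citet{AM14}. It is short for two reasons. Before the first claim the
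surplus is deterministic, so ordinary calculus does the work of the martingale
Lemmas 3.1 and 3.3 of \citet{MZ20}. Also, the contracts form a compact set, so one
application of Fatou's lemma takes the place of their Lemma 3.4, for all three
families at once and regardless of atoms.

The larger saving is in uniqueness. Proposition \ref{max} compares a subsolution
with a supersolution directly, on a single short interval. Its principle, that a
maximum propagates along the jumps, is that of strong maximum principles for
nonlocal equations \citep[see, e.g.,][]{C12}; the premium constraint makes it
uniform in the control. The approximate smooth solutions and stationary controls
of \citet[Lemmas 3.5--3.7]{MZ20} thus become unnecessary, as does any knowledge of
the long-run behaviour of a controlled surplus. Their finite difference scheme,
whose analysis is a separate application of the characterization, is not
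examined here.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{basic}]
The argument is standard; compare \citet[Proposition 2.4]{AM14}. For a fixed
strategy, $X_t-x$ does not depend on $x$. So each $\delta^\pi$ is nondecreasing,
and so is $\delta$. Without reinsurance, $(X_t-x)/t\to\eta\beta\mu>0$ almost
surely by the strong law of large numbers. Hence $\inf_t(X_t-x)$ is almost surely
finite, and $\delta(x)\to1$. Buying no reinsurance up to time $h$, and then
starting an arbitrary strategy, gives $\delta(x)\ge e^{-\beta h}\delta(x+ph)$.
This implies both $\delta(x)>0$ and
$\delta(x+ph)-\delta(x)\le1-e^{-\beta h}\le\beta h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{first}]
Let $\sigma=\min(T_1,h)$. On $[0,\sigma]$ a strategy $\pi$ agrees with a
deterministic Borel map $r$, namely its value on the history without claims. The
expression in braces in \eqref{dpp} is then $E\delta(X_\sigma)$, and ruin cannot
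occur before $\sigma$. The claims after $\sigma$, timed from $\sigma$, form a copy
of the claim process independent of the history up to $\sigma$. Once that history
is fixed, the remainder of $\pi$ is a strategy for this copy. Fubini's theorem
therefore gives $\delta^\pi(x)\le E\delta(X_\sigma)$.

Conversely, fix $r$ and $\eps>0$. For $j=0,1,\dots$ choose a strategy $\pi_j$ with
$\delta^{\pi_j}(j\eps)\ge\delta(j\eps)-\eps$. By the monotonicity of
$\delta^{\pi_j}$ and Lemma \ref{basic}, we have
$\delta^{\pi_j}\ge\delta-(1+\beta/p)\eps$ on $I_j=[j\eps,(j+1)\eps)$. Follow $r$
on $[0,\sigma]$, and afterwards start $\pi_j$ if $X_\sigma\in I_j$ (or $\pi_0$ if
$X_\sigma<0$). This is a strategy, and its survival probability is at least
$E\delta(X_\sigma)-(1+\beta/p)\eps$. Let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{point}]
Given $\eps>0$, we construct $\varphi\in C^1[0,\infty)$ with
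$u\le\varphi\le u+\eps$ and $\varphi(x)=u(x)$. Then $\varphi'(x)=u'(x)$, so
$|H\varphi(x)-Hu(x)|\le\beta\eps$, and the assertion for subsolutions follows. For
supersolutions, apply the construction to $-u$ and change signs.

We start with the classical touching function \citep[Section 10.1.2]{E10}. The
quotient $|u(y)-u(x)-u'(x)(y-x)|/|y-x|$, set equal to $0$ at $y=x$, is continuous
in $y\ge0$. Its maximum $\omega(t)$ over $\{y\ge0:|y-x|\le t\}$ is thus continuous
and nondecreasing, with $\omega(0)=0$. Hence
\[
\psi(y)=u(x)+u'(x)(y-x)+\int_0^{2|y-x|}\omega(t)\,dt
\]
is $C^1$ and $\psi(x)=u(x)$. Moreover $\psi\ge u$, because the integral is at
least $|y-x|\,\omega(|y-x|)$. Since $u$ is continuous, there is
$g\in C^1[0,\infty)$ with $u\le g\le u+\eps$. Take a smooth $\chi$ with values in
$[0,1]$ and $\chi(x)=1$, supported in a neighbourhood of $x$ on which
$\psi\le u+\eps$. Then $\varphi=\chi\psi+(1-\chi)g$ is as required.
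\end{proof}

\begin{proof}[Proof of Lemma \ref{jump}]
Here $\kappa>0$. Choose $C>0$ with $E(U-C)^+\le\kappa/2$, and put
$a=\kappa/(2C+4)$. Taking expectations in
$Z\le2a+C\,\mathbf{1}_{\{Z>2a\}}+(U-C)^+$ gives
$C\,P(Z>2a)\ge\kappa/2-2a=Ca$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cheap}]
Let $\bR^\eps$ have $b=\eps$ in the proportional lines and $M=\eps$ in the others,
with $L=\infty$ in the LXL lines. Write $Z_\eps=Z_{\bR^\eps}$, so that
$p_{\bR^\eps}=(1+\eta)\beta EZ_\eps>0$. We have $Z_\eps/\eps\le1+U$ and
$Z_\eps/\eps\to W$, where $W=U$ if line $K$ is proportional and
$W=\mathbf{1}_{\{U>0\}}$ otherwise. Since $u$ is differentiable at $x$ and bounded
on $(-\infty,x]$, the quotient $|u(x-z)-u(x)|/z$ is bounded for $z>0$. By
dominated convergence,
\[
\eps^{-1}\cL_{\bR^\eps}u(x)\longrightarrow
(1+\eta)\beta\,(EW)\,u'(x)-\beta\,(EW)\,u'(x).
\]
This is the assertion with $c=\eta\beta EW>0$.
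\end{proof}

\end{document}
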